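\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\metric}{\mathcal{L}}
\newcommand{\ds}{\mathbf{x}}
\newcommand{\guesses}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bern}{\mathsf{Bernoulli}}

\title{A Short Proof of Adversary-Aware Differential Privacy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) limits how many records an adversary can attack successfully. Swanberg, Annamalai, Hayes, Balle and Smith bound this number by a sum of independent coins, whose biases depend on the privacy parameter and on the prior success of the adversary's guess. Their argument for pure DP combines Bayes' rule with an induction on stochastic dominance, and approximate DP needs a second, longer argument. We give one half-page proof of both bounds, with the same hypotheses and constants. It consists of a telescoping sum and an application of the definition of DP to an explicit test. It computes no posterior and imports no lemma, and the case $\delta>0$ takes no extra step. A two-bit example shows that the auxiliary statement through which the approximate bound was originally obtained is false, so the new proof also closes a gap.
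\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} is a promise about one record at a time, while attacks on a data release often aim at many records together. Suppose that $\eps=\ln 3$ and that an adversary tries to guess $100$ independent fair bits. Each guess is right with probability at most $3/4$. This alone does not exclude an adversary who gets every bit right in three runs out of four, because all the guesses come from the same output.

Steinke, Nasr and Jagielski~\cite{SNJ} showed that the number of correct guesses is in fact dominated by a binomial. Swanberg et al.~\cite{SAHBS} extended this to arbitrary independent priors and arbitrary per-record notions of success. Their main result is a bound for pure DP that holds conditionally on the output (their Theorem~3.2). Its companion for $f$-DP has an additive error $n\delta$ (their Theorem~3.3).

The simplest proofs of these bounds that we know work with the posterior. They fix an output, bound the posterior success probability of each record given the earlier records, and combine the estimates by induction with a lemma on stochastic dominance. When $\delta>0$ the posterior estimate fails at some outputs. One then has to construct good events, count the failures, and understand how that count interacts with the coins.

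\subsection{Our Contributions}

We observe that the posterior is not needed. The difference between the two sides of the bound is \emph{equal} to a sum of $n$ terms, each an average of quantities $\E\phi(\mech(\ds))-e^\eps\E\phi(\mech(\ds'))$ with $\ds,\ds'$ adjacent and $0\le\phi\le1$. DP says that each of these is at most $\delta$.

\paragraph{One Proof for Both Bounds.}
Theorem~\ref{thm:main} contains Theorems~3.2, 3.3 and~B.2 of~\cite{SAHBS} at full strength. Its complete proof is in Appendix~\ref{app:proofs}, and Table~\ref{tab:compare} shows what it dispenses with. For pure DP, one algebraic identity replaces the dominance lemma and its induction, and one test replaces the Bayes computation. For approximate DP, all the additional machinery disappears.

\paragraph{Closing a Gap.}
In~\cite{SAHBS}, the approximate bound rests on a stronger statement, their Theorem~B.1. Appendix~\ref{app:counter} refutes that statement and the refinement of the error term drawn from it. The two main bounds are true, and our proof of them does not use it.

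\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
\textbf{Proof} & \textbf{Covers} & \textbf{Posterior} & \textbf{Dominance lemma} & \textbf{Good-event lemma}\\
 & & \textbf{estimates} & \cite[Lemma 4.9]{SNJ} & \cite[Lemma 5.6]{SNJ}\\
\midrule
\cite[Appendix A]{SAHBS} & $\delta=0$ & yes & yes & no\\
\cite[Appendix B]{SAHBS} & $\delta>0$ & yes & yes & yes\\
\midrule
\textbf{This paper} & both & no & no & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. Appendix~\ref{app:related} discusses earlier work.}
\label{tab:compare}
\end{table}

\section{Background}

Two datasets of $n$ records are \emph{adjacent} if they differ in at most one position. All sets and functions are assumed measurable.

\begin{definition}[Approximate DP~\cite{DMNS,DKMMN}]
Let $\eps,\delta\ge0$. A mechanism $\mech$ is $(\eps,\delta)$-DP if
$\Pr[\mech(\ds)\in T]\le e^\eps\Pr[\mech(\ds')\in T]+\delta$
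for all adjacent $\ds,\ds'$ and all sets $T$ of outputs.
\end{definition}

If $\phi$ maps outputs to $[0,1]$, then taking $T=\{\phi>t\}$ and integrating over $t\in[0,1]$ gives
\begin{equation}\label{eq:dp}
\E\,\phi(\mech(\ds))\le e^\eps\,\E\,\phi(\mech(\ds'))+\delta .
\end{equation}
This is the only property of $\mech$ that we use.

\begin{definition}[$f$-DP~\cite{DRS}]
Let $f:[0,1]\to[0,1]$ be a trade-off function. A mechanism $\mech$ is $f$-DP if, for all adjacent $\ds,\ds'$, every test between $\mech(\ds')$ and $\mech(\ds)$ with type~I error at most $t$ has type~II error at least $f(t)$. We write
\[
\delta_f(\eps)=1+f^*(-e^\eps)=\sup_{t\in[0,1]}\bigl(1-f(t)-e^\eps t\bigr).
\]
\end{definition}

\section{The Privacy Leakage Bounds}

We recall the attack game of~\cite{SAHBS}, state a single inequality for it, and read off the pure DP and $f$-DP bounds.

\subsection{Generic Attack Game}\label{sec:game}

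The targets are $X=(X_1,\dots,X_n)\sim\dd_1\otimes\cdots\otimes\dd_n$, with arbitrary priors $\dd_i$. The mechanism releases $A\sim\mech(X)$, and the adversary produces guesses $\adv(A)$. Success is measured by a \emph{decomposable} metric
\[
\metric(\ds,\guesses)=\sum_{i=1}^n\ell_i(\ds_i,\guesses),\qquad \ell_i\in\{0,1\}.
\]
We take $\adv$ to be deterministic. If it is randomized, append its coins to the output, which preserves DP.

For an output $a$, the prior success probability on target $i$ and the corresponding coin bias are\footnote{The bias is written $e^\eps/(e^\eps-1+1/p_i)$ in~\cite{SAHBS}. The form used here also covers $p_i=0$.}
\[
p_i(a)=\Pr_{x\sim\dd_i}[\ell_i(x,\adv(a))=1],
\qquad
\beta_i(a)=\frac{e^\eps p_i(a)}{1-p_i(a)+e^\eps p_i(a)} .
\]
Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $(X,A)$, and put $S_i=\I\{U_i<\beta_i(A)\}$. Given $A=a$, the $S_i$ are independent $\bern(\beta_i(a))$ variables.

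\subsection{Bounding Pure and Approximate DP Mechanisms}

\begin{theorem}\label{thm:main}
Let $\mech$ be $(\eps,\delta)$-DP. In the game above, for every $v\in\R$ and every set $B$ of outputs,
\[
\Pr\bigl[\metric(X,\adv(A))\ge v,\ A\in B\bigr]
\le
\Pr\Bigl[\sum_{i=1}^nS_i\ge v,\ A\in B\Bigr]+n\delta .
\]
\end{theorem}

To see where $\beta_i$ comes from, take two candidates $x,x'$ for record $i$, and consider the event that the guess hits $x$ and misses $x'$. Up to $\delta$, this event is at most $e^\eps$ times as likely when $x$ is the real record as when $x'$ is. Averaging over the candidates compares ``the real record is hit'', weighted by $1-p_i$, with ``the real record is missed'', weighted by $e^\eps p_i$. Normalized to sum to one, these weights are $1-\beta_i$ and $\beta_i$.

Setting $\delta=0$ gives the main theorem of~\cite{SAHBS}.

\begin{corollary}[Theorem 3.2 of~\cite{SAHBS}]\label{cor:pure}
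Let $\mech$ be $(\eps,0)$-DP. For every $v\in\R$ and every output $a$,\footnote{For discrete outputs this means every $a$ of positive probability. In general the left side is only defined up to a null set of outputs, and the claim is read accordingly. Remark~\ref{rem:density} gives the pointwise form for a specified density.}
\[
\Pr\bigl[\metric(X,\adv(a))\ge v\mid A=a\bigr]
\le
\Pr_{S_i\sim\bern(\beta_i(a))}\Bigl[\sum_{i=1}^nS_i\ge v\Bigr].
\]
\end{corollary}

\subsection{Bounding $f$-DP}

Taking $B$ to be the set of all outputs gives Theorem~B.2 of~\cite{SAHBS}, and with it the $f$-DP bound.

\begin{corollary}[Theorem 3.3 of~\cite{SAHBS}]\label{cor:fdp}
Let $\mech$ be $f$-DP. For every $\eps\ge0$ and $v\in\R$,
\[
\Pr\bigl[\metric(X,\adv(A))\ge v\bigr]
\le
\Pr\Bigl[\sum_{i=1}^nS_i\ge v\Bigr]+n\,\delta_f(\eps).
\]
\end{corollary}

\section{Conclusion}

The adversary-aware bounds of~\cite{SAHBS} follow from the definition of DP by a telescoping sum and the exchange of one record with an independent copy. Pure and approximate DP do not need separate treatments.

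\paragraph{Limitations and Future Work.}
The bounds are those of~\cite{SAHBS}, and our contribution is their proof. The error $n\delta$ cannot be lowered in general. For $\delta\le1/n$, let $\mech$ output $(i,X_i)$ with probability $\delta$ for each $i$, and $\bot$ otherwise. This mechanism is $(0,\delta)$-DP. With atomless priors and a single exact-match guess, every $\beta_i$ is zero, yet the adversary recovers a record with probability $n\delta$. Smaller errors should be possible for particular priors and thresholds, but we do not determine them.

\appendix

\section{Pure DP, Approximate DP and $f$-DP Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell_i(x,a)$ for $\ell_i(x,\adv(a))$, and let $Y_i=\ell_i(X_i,A)$. Replacing $v$ by $\lceil v\rceil$, we may assume that $v$ is an integer.

\medskip\noindent\emph{Telescope.}
Replace $S_1,\dots,S_n$ by $Y_1,\dots,Y_n$, one at a time. The $i$th replacement can move the sum across the threshold only if the other terms add up to $v-1$. So, with
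\[
H_i=\I\{A\in B,\ \ Y_1+\dots+Y_{i-1}+S_{i+1}+\dots+S_n=v-1\},
\]
we have the identity
\[
\I\Bigl\{A\in B,\ \sum_iY_i\ge v\Bigr\}-\I\Bigl\{A\in B,\ \sum_iS_i\ge v\Bigr\}
=\sum_iH_i\,(Y_i-S_i).
\]
It suffices to show that $\E[H_i(Y_i-S_i)]\le\delta$. Fix $i$, and fix the values of $X_j$ and $U_j$ for all $j\ne i$. Then $X_i$ still has law $\dd_i$, the indicator $H_i$ is a function $h(A)$ of the output alone, and averaging over $U_i$ turns $S_i$ into $\beta_i(A)$. Drop the subscript $i$, and write $\mech(x)$ for the mechanism run with $x$ in position $i$.

\medskip\noindent\emph{Swap.}
Let $d=1-p+e^\eps p\ge1$, so that $\beta=e^\eps p/d$ and $1-\beta=(1-p)/d$. For two records $x,x'$, apply~\eqref{eq:dp} to the test
\[
\phi_{x,x'}(a)=\frac{h(a)\,\ell(x,a)\,\bigl(1-\ell(x',a)\bigr)}{d(a)}\in[0,1].
\]
This gives
\begin{equation}\label{eq:swap}
\E\,\phi_{x,x'}(\mech(x))\le e^\eps\,\E\,\phi_{x,x'}(\mech(x'))+\delta .
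\end{equation}
Average over independent $x,x'\sim\dd_i$. On the left, $x$ is the real record and $x'$ is independent of the output, so $\ell(x,\cdot)$ is $Y$ and $\ell(x',\cdot)$ averages to $p$. On the right, the roles are reversed. Hence
\[
\E\bigl[h(A)\,Y\,(1-\beta(A))\bigr]\le\E\bigl[h(A)\,\beta(A)\,(1-Y)\bigr]+\delta .
\]
The terms in $Y\beta(A)$ cancel, leaving $\E[h(A)(Y-\beta(A))]\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
If $\Pr[A=a]>0$, take $B=\{a\}$ in Theorem~\ref{thm:main} and divide by $\Pr[A=a]$. For general outputs, let $B$ be the set of $a$ at which the claimed inequality fails. The theorem says that the excess, which is positive on $B$, has integral at most zero over $B$. So $B$ is null. Only the thresholds $v=1,\dots,n$ matter, so one null set serves for all $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdp}]
We recall the one-line conversion from~\cite{DRS}. For adjacent $\ds,\ds'$ and a set $T$, put $t=\Pr[\mech(\ds')\in T]$. The test that rejects on $T$ shows that $\Pr[\mech(\ds)\in T]\le1-f(t)\le e^\eps t+\delta_f(\eps)$. So $\mech$ is $(\eps,\delta_f(\eps))$-DP, and Theorem~\ref{thm:main} applies with $B$ the set of all outputs.
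\end{proof}

\begin{remark}\label{rem:density}
Suppose that $\mech(\ds)$ has density $\lambda_{\ds}$. Let $a$ be any output with $0<\E\lambda_X(a)<\infty$ and $\lambda_{\ds}(a)\le e^\eps\lambda_{\ds'}(a)$ for all adjacent $\ds,\ds'$. Then Corollary~\ref{cor:pure} holds at this particular $a$. Run the same proof with $A$ frozen at $a$ and each expectation weighted by $\lambda_X(a)$. Inequality~\eqref{eq:swap} becomes the assumed density inequality multiplied by $\phi_{x,x'}(a)$. Finally, divide by $\E\lambda_X(a)$.
\end{remark}

\section{A Counterexample to the Auxiliary Approximate DP Bounds}\label{app:counter}

Nothing above depends on this appendix. It explains why we do not reprove two further statements of~\cite{SAHBS}. With independent $S_i\sim\bern(\beta_i)$ and $S=\sum_iS_i$, they make the following assertions for $(\eps,\delta)$-DP mechanisms.
\begin{itemize}
\item \emph{Theorem B.1.} There is a random $G(a)\in\{0,\dots,n\}$, independent of the coins and with $\E\,G(A)=n\delta$, such that $\Pr[\metric\ge v\mid A=a]\le\Pr[G(a)+S\ge v]$ for all $a$ and $v$.
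\item \emph{Theorem B.3.} If the biases are computed from the best a priori guess, then $\Pr[\metric\ge v]\le\Pr[S\ge v]+\alpha n\delta$, where $\alpha=\max_{j\in[n]}\frac1j\Pr[v-j\le S<v]$.
\end{itemize}

\begin{proposition}
Both statements fail for $n=2$, $\eps=\ln3$, $\delta=1/5$ and $v=1$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\{0,1\}^2$ and let $\mech(\ds)=\ds\oplus N$, where $N$ has law
\[
q(00)=\tfrac35,\qquad q(01)=q(10)=\tfrac15,\qquad q(11)=0 .
\]
For datasets that differ in the first bit,
\[
\max_T\bigl(\Pr[\mech(\ds)\in T]-3\Pr[\mech(\ds')\in T]\bigr)
=\sum_u\max\{q(u)-3q(u\oplus10),\,0\}=\tfrac15,
\]
since only $u=01$ contributes. The second bit is symmetric, so $\mech$ is $(\ln3,1/5)$-DP.

Let the adversary guess the output itself, and let $\metric$ count the correct bits. Since $N\ne11$, we always have $\metric\ge1$. Every guess has $p_i=1/2$, so $\beta_i=3/4$ and $\Pr[S=0]=1/16$.

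The first statement would give $1\le1-\frac1{16}\Pr[G(a)=0]$ for every $a$. This forces $\E\,G(A)\ge1$, whereas $n\delta=2/5$. In the second statement $\alpha=1/16$, so it would give $1\le\frac{15}{16}+\frac1{16}\cdot\frac25=\frac{77}{80}$.
\end{proof}

The example also refutes the $f$-DP forms, Theorems~C.3 and~C.4 of~\cite{SAHBS}: take $f$ to be the trade-off function of $(\ln3,1/5)$-DP, for which $\delta_f(\ln 3)=1/5$. We have not examined whether the numerical results based on these statements are affected.

\section{Relation to Existing Proofs}\label{app:related}

\subsection{Privacy Auditing in One Run}

The closest earlier proofs are those of Steinke, Nasr and Jagielski~\cite{SNJ} for membership bits and their extension by Swanberg et al.~\cite{SAHBS}. Both descend from the posterior analysis of Jung et al.~\cite{Jung}, and Cebere et al.~\cite{CEBB} use the same dominance induction in their recent work. Like these proofs, ours handles one record at a time, and the telescoping sum does the work of their induction.

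The difference lies in where the dependence on the output is placed. In~\cite{SAHBS}, DP is applied to the two output laws obtained by conditioning record $i$ on being hit or missed by the guess $\adv(a)$. This pair of laws changes with $a$. That is harmless for pure DP, but $\delta$ controls an average over outputs only for a fixed pair. In~\eqref{eq:swap} the pair $\mech(x),\mech(x')$ is fixed, and everything that depends on the output is inside the test.

\paragraph{Auditing $f$-DP in One Run.}
Mahloujifar, Melis and Chaudhuri~\cite{MMC} also apply the privacy guarantee for one record to events defined by the number of successes on the others. For uniform priors and exact matches, they obtain a recursion that they evaluate numerically. Xiang et al.~\cite{Xiang} compare an audit of uniform bits with independent channels through a sequence of intermediate audits. Both works aim at tighter audits, and neither treats general priors and metrics.

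\subsection{Additional Related Work}

Each of our two steps uses a classical device. Replacing variables one at a time is Lindeberg's method~\cite{Lindeberg}, known in cryptography as the hybrid argument~\cite{GM}. Exchanging a record with an independent copy is the standard route from stability to generalization in expectation~\cite{BE,BNSSSU}. Measuring an attack against its own success on fresh data is the idea behind Narcissus resiliency~\cite{Cohen}. What we add, and have not found in earlier work, is the normalized test $\phi_{x,x'}$. It turns the exchange into exactly the inequality that the telescoping sum needs, with the bias $\beta_i$ and an error of $\delta$.

\end{document}
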